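# A SHORT PROOF OF DAVIES' THEOREM ON GLOBAL DISPERSION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Davies (1993) constructed a linearly equivariant dispersion functional which is defined at every nonsingular distribution $P$ on $\mathbb R^k$ and which, in his strip pseudometric, is locally Lipschitz with breakdown point $(1-\Delta(P))/3$. Here $\Delta(P)$ is the largest mass of a hyperplane through the origin. Section 2 of this paper contains two elementary lemmas. In Section 3 they give all these properties for a functional written in closed form, without any implicit equation or differentiation. In Section 4 they give the theorem for Davies' own functional. There the Lipschitz assertion is proved for score functions with a continuous, strictly positive derivative, a condition used tacitly in the original proof. Section 5 shows that positivity of the derivative cannot be omitted and that, for this pseudometric, no linearly equivariant dispersion functional improves on the factor $1/3$ at all distributions.

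*Key words and phrases.* Dispersion functional, linear equivariance, breakdown point, Lipschitz continuity.

## 1. Introduction.

**1.1. Contents.** The principal positive result of Davies (1993) is his Theorem 6.4. It shows that one dispersion functional can be globally defined, linearly equivariant and locally Lipschitz while having a high breakdown point. The theorem can be read as an existence statement or as a statement about a particular functional. We prove both, the first in Section 3 and the second in Section 4. Each of these sections depends only on Section 2.

In both cases we obtain a stronger Lipschitz condition than the original one. It holds between any two distributions of a ball, and the ball may have any radius below the breakdown point. Section 5 discusses the limits of the theorem and is not needed for its proof.

**1.2. Previous work.** Davies' functional derives from the notion of outlyingness of Stahel (1981) and Donoho (1982). For related projection based estimators, Tyler (1994) obtained finite sample breakdown points, and Zuo and Cui (2005) studied asymptotics and influence functions. Davies (1998) treated smooth high breakdown functionals of location and scale. Dudley (2006) discussed differentiable scatter functionals based on the $t$-distribution, whose domain is restricted by bounds on the masses of subspaces. Davies and Gather (2005) placed the general upper bound $(1-\Delta(P))/2$ for the breakdown point in a group theoretic setting. We know of no proof of Theorem 6.4 other than the original one.

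That proof solves an M-scale equation in each direction. It controls the solutions by a second-order expansion, made uniform over the sphere by continuity and compactness, and then passes to a convex body. To show breakdown it uses a point contamination. This affects different directions differently, so that the limiting shape of the body has to be examined.

**1.3. The method.** We do not normalize the direction $\theta$, and we regard the defining expression of the M-scale as a function $F_P(\theta)$ on all of $\mathbb R^k$. Throughout a neighbourhood of $P$ this function is positive on one fixed ball and negative outside another.

For the existence theorem there is then no need to locate its zeros. We use the positive part of $F_P$ as a density and invert its second moment matrix. The Lipschitz condition follows by integrating a single pointwise inequality. For Davies' functional the same two balls replace the expansion and the continuity argument on the sphere. Breakdown is produced by a diffuse contamination, which acts in all directions at once and so leaves no limiting shape to examine.

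Several ingredients are due to Davies (1993) and are proved again here. They are the level $(1-\Delta(P))/2$, the integration argument in Lemma 2.1(i), the idea of raising $\Delta$ while sending mass to infinity, and the volume comparisons in Section 4. Integration has been used in place of optimization in robust regression by Jun, Pinkse and Wan (2011). Bodies defined by quantiles of projections are familiar from the theory of data depth [Nagy, Schütt and Werner (2019)].

**1.4. Notation.** Let $k\ge1$ and let $S^k$ be the unit sphere of $\mathbb R^k$. For a distribution $P$ on $\mathbb R^k$ put

$$\Delta(P)=\sup_{u\in S^k}P(u^Tx=0),\qquad m(P)=1-\Delta(P).$$

The set of nonsingular distributions, those with $m(P)>0$, is denoted by $\mathfrak W$. We write $P^L$ for the image of $P$ under a linear map $L$, $\delta_x$ for a point mass and $N_\sigma$ for the $\mathfrak N(0,\sigma^2I_k)$ distribution. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite.

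A strip is a set $\{x:|\theta^Tx|\le c\}$ with $\theta\in\mathbb R^k$ and $c\ge0$. The pseudometric $d(P,Q)$, called $d_{\mathfrak H}$ by Davies, is the infimum of those $\eta>0$ for which

$$P(|\theta^Tx|\le c)\le Q(|\theta^Tx|\le ce^{\eta})+\eta \tag{1.1}$$

holds for all $\theta$ and $c$, and also with $P$ and $Q$ interchanged. Since strips are closed, (1.1) holds for every $\eta\ge d(P,Q)$. Clearly $d(P,Q)\le\sup_S|P(S)-Q(S)|\le1$, the supremum being over strips. We put $B(P,\varepsilon)=\{Q\in\mathfrak W:d(P,Q)\le\varepsilon\}$. The breakdown point of a functional $T$ with positive definite values is

$$\varepsilon^*(T,P)=\inf\Big\{\varepsilon>0:\sup_{Q\in\mathfrak W,\ d(P,Q)<\varepsilon}\big(\lambda_{\max}(T(Q))+\lambda_{\min}(T(Q))^{-1}\big)=\infty\Big\}.$$

## 2. The problem and two lemmas.

**2.1. The problem.** We consider the following properties of a functional $T$.

**P1.** For every $P\in\mathfrak W$, $T(P)$ is a well-defined symmetric positive definite matrix, and $T(P^L)=LT(P)L^T$ for all nonsingular $L$.

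**P2.** For every $P\in\mathfrak W$, $\varepsilon^*(T,P)=m(P)/3$.

**P3.** For every $P\in\mathfrak W$ and $0<\varepsilon<m(P)/3$ there is a constant $C>0$ such that

$$T(Q)\le e^{Cd(Q,Q')}\,T(Q')\qquad\text{for all }Q,Q'\in B(P,\varepsilon).$$

Under P3 we have $T\le e^CT(P)$ on the ball, and so $\pm(T(Q)-T(Q'))\le(e^{Cd(Q,Q')}-1)e^CT(P)$. Thus P3 implies

$$\|T(Q)-T(Q')\|=O(d(Q,Q'))\qquad\text{uniformly for }Q,Q'\in B(P,\varepsilon). \tag{2.1}$$

The conclusions of Davies' theorem are P1, P2 and the case $Q'=P$ of (2.1) for some $\varepsilon>0$.

**2.2. Two balls.** By a *score function* we mean a nondecreasing, left continuous function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$. An example is the indicator $\chi_0$ of $(1,\infty)$. Given a score function, define

$$F_P(\theta)=\frac{m(P)}2-\int\chi(|\theta^Tx|)\,dP(x),\qquad\theta\in\mathbb R^k.$$

For nonsingular $L$ we have $m(P^L)=m(P)$ and hence

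$$F_{P^L}(\theta)=F_P(L^T\theta). \tag{2.2}$$

**LEMMA 2.1.** (i) *If $\eta\ge d(Q,Q')$, then $F_Q(\theta)\le F_{Q'}(e^{-\eta}\theta)+3\eta/2$ for all $\theta$.*

(ii) *Let $P\in\mathfrak W$, $0<\varepsilon<m(P)/3$ and $a=(m(P)-3\varepsilon)/4$. There are radii $0<r<R$ such that, for all $Q\in B(P,\varepsilon)$,*

$$F_Q(\theta)\ge a\quad\text{if }\|\theta\|\le r,\qquad F_Q(\theta)\le-a\quad\text{if }\|\theta\|\ge R.$$

PROOF. (i) For $0<v<1$ the set $\{z:\chi(z)\le v\}$ is an interval $[0,c]$. Integrating the corresponding inequalities (1.1) over $v$ gives

$$1-\int\chi(|\theta^Tx|)\,dQ\le1-\int\chi(e^{-\eta}|\theta^Tx|)\,dQ'+\eta.$$

The case $c=0$ of (1.1) gives $m(Q)/2\le m(Q')/2+\eta/2$. Now add the two inequalities.

(ii) By (i),

$$F_P(e^{\varepsilon}\theta)-3\varepsilon/2\le F_Q(\theta)\le F_P(e^{-\varepsilon}\theta)+3\varepsilon/2,$$

and neither bound involves $Q$. As $\theta\to0$, the lower bound tends to $2a$ by dominated convergence. If $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to u$, then $\chi(|\theta_n^Tx|)\to1$ whenever $u^Tx\ne0$. Fatou's lemma then gives

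$$\limsup_n F_P(\theta_n)\le m(P)/2-P(u^Tx\ne0)\le-m(P)/2.$$

Since $S^k$ is compact, the upper bound has limit superior at most $-2a$ as $\|\theta\|\to\infty$. □

**2.3. A contamination.** Beyond the radius $m(P)/3$, the set on which $F_Q\ge0$ can be shrunk towards the origin.

**LEMMA 2.2.** *Let $P\in\mathfrak W$, $\varepsilon>m(P)/3$ and $\rho>0$. There is a $Q\in\mathfrak W$ with $d(P,Q)<\varepsilon$ such that $F_Q(\theta)<0$ whenever $\|\theta\|\ge\rho$.*

PROOF. Choose a hyperplane $H$ through the origin whose complement has mass $p=P(H^c)<3\varepsilon$, and then $\eta<\varepsilon$ with $2\eta<p<3\eta$. Put $\nu=P(\,\cdot\mid H^c)$ and

$$Q=(P-2\eta\nu)+\eta\delta_0+\eta N_\sigma.$$

This is a probability measure, and its normal component makes it nonsingular. We have $m(Q)\le Q(H^c)=p-\eta$. Hence, for $\|\theta\|\ge\rho$,

$$F_Q(\theta)\le(p-\eta)/2-\eta\,\mathbb E\chi(\sigma\rho|Z|),$$

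where $Z$ is standard normal. The right-hand side tends to $(p-3\eta)/2<0$ as $\sigma\to\infty$.

For a strip $S=\{x:|u^Tx|\le c\}$ with $u\in S^k$,

$$Q(S)-P(S)=\eta\big(1-\nu(S)\big)+\eta\big(N_\sigma(S)-\nu(S)\big).$$

This is at least $-\eta$. It is at most $\eta+o(1)$, uniformly in $S$, because $N_\sigma(S)\le\sigma^{-1/2}$ if $c\le\sigma^{1/2}$, and $\nu(S)\ge\nu(\|x\|\le\sigma^{1/2})\to1$ otherwise. Any sufficiently large $\sigma$ will therefore do. □

## 3. An explicit dispersion functional.

We take the score function $\chi_0$. The positive part of $F_P$ is then

$$w_P(\theta)=\Big(P(|\theta^Tx|\le1)-\frac{1+\Delta(P)}2\Big)^+.$$

With integrals taken with respect to Lebesgue measure on $\mathbb R^k$, define

$$M(P)=\frac{\int\theta\theta^Tw_P(\theta)\,d\theta}{\int w_P(\theta)\,d\theta},\qquad T_0(P)=M(P)^{-1}.$$

**THEOREM 3.1.** *The functional $T_0$ satisfies* P1, P2 *and* P3.

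PROOF. Fix $P\in\mathfrak W$ and $0<\varepsilon<m(P)/3$. By Lemma 2.1(ii),

$$a\,\mathbf 1\{\|\theta\|\le r\}\le w_Q(\theta)\le\mathbf 1\{\|\theta\|\le R\},\qquad Q\in B(P,\varepsilon). \tag{3.1}$$

In particular $M(P)$ exists and is positive definite. By (2.2) and a change of variable, $M(P^L)=(L^T)^{-1}M(P)L^{-1}$. This proves P1.

Let $Q,Q'\in B(P,\varepsilon)$ and $\eta=d(Q,Q')$. Then

$$w_Q(\theta)\le w_{Q'}(e^{-\eta}\theta)+\frac{3\eta}{2a}\,w_{Q'}(r\theta/R). \tag{3.2}$$

Indeed, the left-hand side vanishes for $\|\theta\|>R$. For $\|\theta\|\le R$ the last term is at least $3\eta/2$ by (3.1), and Lemma 2.1(i) applies.

Multiply (3.2) by $g(\theta)=1$ or by $g(\theta)=(v^T\theta)^2$, $v\in\mathbb R^k$, and integrate. Since $g$ is homogeneous of degree $0$ or $2$,

$$\int gw_Q\,d\theta\le\Big(e^{(k+2)\eta}+\frac{3\eta}{2a}(R/r)^{k+2}\Big)\int gw_{Q'}\,d\theta\le e^{c_1\eta}\int gw_{Q'}\,d\theta,$$

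where $c_1=k+2+3(R/r)^{k+2}/(2a)$. The same holds with $Q$ and $Q'$ interchanged, so $M(Q')\le e^{2c_1\eta}M(Q)$. Inversion gives P3.

Property P3 implies $\varepsilon^*(T_0,P)\ge m(P)/3$. For the distribution $Q$ of Lemma 2.2, $w_Q$ vanishes outside the ball of radius $\rho$, so that $T_0(Q)\ge\rho^{-2}I_k$. As $\rho$ is arbitrary, P2 follows. □

This completes the proof of the existence statement.

## 4. The functional of Davies.

Let $\chi$ be a continuous, strictly increasing score function. Davies defines the scale $\gamma(P,u)$ in the direction $u\in S^k$ by

$$\int\chi\big(|u^Tx|/\gamma(P,u)\big)\,dP(x)=m(P)/2.$$

His functional is $T_{\mathfrak D}(P)=\Sigma(\mathfrak D(P))$, where

$$\mathfrak D(P)=\{x:|u^Tx|\le\gamma(P,u)\text{ for all }u\in S^k\},\qquad\Sigma(K)=\int_Kxx^T\,dx\Big/\int_Kdx.$$

For compact sets $K$ and $K'$ of positive volume, separate comparison of the numerators and the denominators shows that

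$$K\subset\lambda K'\ \text{ and }\ K'\subset\lambda K\quad\Longrightarrow\quad\Sigma(K)\le\lambda^{2k+2}\,\Sigma(K'). \tag{4.1}$$

**THEOREM 4.1.** *For every continuous, strictly increasing score function $\chi$, the functional $T_{\mathfrak D}$ satisfies* P1 *and* P2. *If $\chi$ has a continuous, strictly positive derivative on $(0,\infty)$, then $T_{\mathfrak D}$ also satisfies* P3.

PROOF. Fix $P\in\mathfrak W$ and $0<\varepsilon<m(P)/3$. Take $r$ so small and $R$ so large that Lemma 2.1(ii) holds for both $\chi$ and $\chi_0$. In what follows $F$ is formed with $\chi$.

For $Q\in B(P,\varepsilon)$ and $u\in S^k$, the function $t\mapsto F_Q(tu)$ is continuous and strictly decreasing on $(0,\infty)$. It therefore has exactly one zero, which lies in $(r,R)$. This zero is $1/\gamma(Q,u)$. Hence

$$\mathfrak D(Q)=\{x:|\theta^Tx|\le1\text{ whenever }F_Q(\theta)=0\}, \tag{4.2}$$

and this closed set lies between the centred balls of radii $1/R$ and $1/r$. From (2.2) and (4.2) we get $\mathfrak D(P^L)=L\mathfrak D(P)$, and P1 follows.

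Comparison with the unit ball in (4.1) bounds the eigenvalues of $T_{\mathfrak D}(Q)$ away from $0$ and $\infty$ on $B(P,\varepsilon)$. Thus $\varepsilon^*(T_{\mathfrak D},P)\ge m(P)/3$. For the distribution $Q$ of Lemma 2.2, the set (4.2) contains the ball of radius $1/\rho$. At least half of its volume then lies outside the ball of radius $1/(2\rho)$, so $\operatorname{tr}T_{\mathfrak D}(Q)\ge1/(8\rho^2)$. This proves P2.

For P3 put $\kappa=\min\{z\chi'(z):r/R\le z\le R/r\}>0$. Let $Q,Q'\in B(P,\varepsilon)$, $\eta=d(Q,Q')$ and $u\in S^k$. Subtracting the two inequalities of Lemma 2.1(ii) for $\chi_0$, at the points $ru$ and $Ru$, gives

$$Q'\big(1/R<|u^Tx|\le1/r\big)\ge2a.$$

For $r\le s\le t\le R$, the difference $\chi(t|u^Tx|)-\chi(s|u^Tx|)$ is at least $\kappa\log(t/s)$ on this set and is nonnegative elsewhere. Therefore

$$F_{Q'}(su)-F_{Q'}(tu)\ge2a\kappa\log(t/s). \tag{4.3}$$

Now let $t=1/\gamma(Q,u)$ and $t'=1/\gamma(Q',u)$, so that $F_Q(tu)=F_{Q'}(t'u)=0$. If $t'<e^{-\eta}t$, then (4.3) and Lemma 2.1(i) give

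$$2a\kappa\log(e^{-\eta}t/t')\le-F_{Q'}(e^{-\eta}tu)\le3\eta/2.$$

In every case, then, $t\le e^{c_2\eta}t'$ with $c_2=1+3/(4a\kappa)$. It follows that $\mathfrak D(Q')\subset e^{c_2\eta}\mathfrak D(Q)$. The same holds with $Q$ and $Q'$ interchanged, and (4.1) gives P3. □

## 5. Limits of the theorem.

**5.1. The condition on the score function.** Davies assumes that $\chi$ is strictly increasing and twice continuously differentiable, with $z\chi'(z)$ and $z^2\chi''(z)$ bounded. Theorem 4.1 needs neither the second derivative nor the bounds.

Positivity of $\chi'$ is not among his stated assumptions, but his inequality (6.6) relies on it. That inequality says that the derivative of $\int\chi(|u^Tx|/s)\,dP$ with respect to $\log s$ does not vanish. If $P$ is uniform on the coordinate vectors and $u$ is one of them, this is precisely the condition $\chi'>0$. The following example shows that the Lipschitz assertion can fail without it, so the words "strictly increasing" in the original must be understood in this stronger sense.

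EXAMPLE 5.1. Let $k=1$ and $\chi(z)=\Phi((\log z)^3)$, where $\Phi$ is the standard normal distribution function. All of Davies' stated assumptions hold, but $\chi'(1)=0$. Take $P=\delta_1$ and $Q=(1-\eta)\delta_1+\eta\delta_2$, so that $d(P,Q)\le\eta$. Then $\gamma(P,1)=1$ and $\gamma(Q,1)=e^h$, where $0<h<\log2$ and

$$(1-\eta)\big(\Phi(h^3)-\tfrac12\big)=\eta\big(\Phi((\log2-h)^3)-\tfrac12\big).$$

As $\eta\to0$ we have $h\to0$, and $h^3/\eta$ tends to a positive limit. Since $T_{\mathfrak D}=\gamma^2/3$, the difference $T_{\mathfrak D}(Q)-T_{\mathfrak D}(P)$ is of exact order $\eta^{1/3}$.

**5.2. The factor 1/3.** In his subsection 1.4, Davies (1993) conjectured that the factor $1/3$ is the best possible for globally defined functionals. For dispersion functionals and the pseudometric $d$, the contamination of Lemma 2.2 shows that no larger factor can hold at all distributions. We combine it with the usual equivariance argument, as in his Theorem 3.2.

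**THEOREM 5.1.** *If $T$ satisfies* P1, *then $\varepsilon^*(T,P)\le m(P)/3$ for at least one of $P=N_1$ and $P=(\delta_0+N_1)/2$.*

PROOF. If $s\le t$ and $S$ is a strip, then $0\le N_t(S)\le N_s(S)\le1$. Hence $D_{s,t}=\delta_0-2N_s+N_t$ satisfies $|D_{s,t}(S)|\le1$. Put $P'=(\delta_0+N_1)/2$ and, for $\sigma\ge1$,

$$Q_\sigma=\frac{\delta_0+N_1+N_\sigma}3=N_1+\frac{D_{1,\sigma}}3,\qquad Q'_\sigma=\frac{\delta_0+N_{1/\sigma}+N_1}3=P'-\frac{D_{1/\sigma,1}}6.$$

Then $d(N_1,Q_\sigma)\le1/3$ and $d(P',Q'_\sigma)\le1/6$. Equivariance gives $T(Q'_\sigma)=\sigma^{-2}T(Q_\sigma)$. If $\varepsilon^*(T,N_1)>1/3$, then $T(Q_\sigma)$ is bounded, and so $T(Q'_\sigma)\to0$ as $\sigma\to\infty$. In that case $\varepsilon^*(T,P')\le1/6=m(P')/3$. □

The theorem does not exclude an improvement at individual distributions, and it says nothing about regression functionals or stronger metrics. The choice of metric does affect breakdown points. Davies and Gather (2005), subsection 5.2, describe a scale functional on the line whose factor is $1/3$ for one Kuiper metric and $1/2$ for a stronger one.
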